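\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ve}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{The Price of Causality in Energy-Harvesting Wireless Networks with Leaky Batteries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Batteries in energy harvesting (EH) networks leak, and at a fixed leakage rate the additive gaps of Lyapunov-based control need not be small. We determine instead what fraction of the clairvoyant data rates can be secured online. We consider $N$-node multi-hop networks with identical batteries, i.i.d. channel states independent of the harvests, and rates that fall at most proportionally when power is reduced. For every stationary ergodic harvest process, a backpressure scheme that is given no statistics loses a factor $O(\log^*N+\log\rho)$. Here $\log^*$ is the iterated logarithm, and $\rho\ge1$ compares the peak harvest with the leakage of a full battery. Conversely, for every fixed leakage rate, some networks with Markov harvests and $\rho=1$ force a factor $\Omega(\log^*N)$ on all online controllers. The worst-case factor for bounded $\rho$ is therefore $\Theta(\log^*N)$. The dependence on $\rho$ is optimal up to a factor $\log\log\rho$. With i.i.d. harvests the factor is at most $28$ for all network sizes and battery parameters. With orthogonal links and concave rates it is at most $2$ if the harvests are i.i.d. or $\rho=1$, and this constant is best possible.
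\end{abstract}

\section{Introduction}

A node powered by energy harvesting (EH) must decide whether to spend its energy now or to keep it for a better occasion. If its battery leaks, waiting has a cost. If it interferes with other nodes, the best occasion also depends on what they will harvest later. A clairvoyant controller can resolve these conflicts exactly, and a basic question is how much is lost without such foresight.

Lyapunov optimization \cite{Nee10} answers this question for large ideal batteries, where the loss vanishes as the capacity grows \cite{LHua13}. Building on \cite{LHua13,Qin}, Wang, Ma, Zhang and Zhou \cite{Wang} extended the approach to multi-hop networks whose batteries have finite capacity, conversion loss and leakage. They bounded the additive gap to the clairvoyant utility for i.i.d. states, and indicated an extension to Markov states. At a fixed leakage rate, their bound grows with the network size and eventually also with the capacity. In their experiments the utility is close to zero for some parameter choices. This leaves open whether any online scheme performs comparably to the clairvoyant one across all networks and batteries.

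Multiplicative guarantees are known in other settings. Shaviv and \"Ozg\"ur \cite{SO} obtained a factor $2$ for one static link with i.i.d. harvests and no leakage. If both fading and harvests are adversarial, the factor grows with the horizon \cite{Vaze}. The closest results with perishable resources are the stationary prophet inequalities. There, indivisible goods arrive and perish at Poisson times; the optimal factor for one good is $2$ \cite{KSSW}, and combinatorial demands are treated in \cite{PW}. For a single leaky store with adversarial arrivals, Asgari and Neely \cite{AN1,AN2} recently obtained optimal regret against fixed age-dependent release policies. None of these works compares an online and a clairvoyant controller in an interference network with leakage and temporally correlated harvests.

In this paper we make that comparison for the model of \cite{Wang}. We assume that channel states are i.i.d. and independent of the harvests, that overflowing energy is lost, and that rates satisfy a back-off property, which holds for Gaussian interference channels. Let $\rho\ge1$ be the peak harvest divided by the per-slot leakage of a full battery, rounded up to one if smaller. Our main result is a scheme that attains the clairvoyant rates within a factor $O(\log^*N+\log\rho)$ for every stationary ergodic harvest process, together with a proof that the term $\log^*N$ cannot be removed. We also show that, for $\rho=1$, this growth requires both interference and memory in the harvests. The factor is at most $28$ for i.i.d. harvests, and at most $2$ for orthogonal links with concave rates.

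The iterated logarithm comes from leakage. Measure time in units of the battery's retention time. A transmission advanced by $d$ units finds old energy about $\ee^d$ times more plentiful, but cannot use energy younger than $d$. One advance thus handles all ages between $d$ and roughly $\ee^{d}$, and ages fall into classes of tower growth. We show that only $\log^*N+O(1)$ classes matter, and that an online controller can be confined to a bounded number of them.

Section II gives the models. Section III presents the scheme and its guarantees. Section IV gives the lower bounds, and Section V concludes. The longer proofs are in the Appendix.

\section{System Models}

Time is slotted. The network has nodes ${\cal N}=\{1,\ldots,N\}$ with $N\ge2$, directed links ${\cal L}$, and in- and out-degrees at most $d_{\max}$. We write $\log^*N$ for the number of applications of $\log_2$ needed to bring $N$ to at most $1$. Vector inequalities are componentwise.

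\subsection{Network Traffic and EH Model}

In slot $t$, node $n$ admits an amount $R_n^c(t)\in[0,R_{\max}]$ of data for destination $c\ne n$ and harvests energy $e_n(t)\in[0,e_{\max}]$. The vector $e(t)$ takes finitely many values. Its components may be arbitrarily dependent, also when we call the harvests i.i.d., which refers to time only.

\subsection{Transmission Model}

The channel states $S(t)$ are i.i.d. with law $\pi$ on a finite set, and are independent of the harvest process. A power vector $P=(P_\ell)_{\ell\in{\cal L}}\ge0$ must satisfy $p_n:=\sum_mP_{[n,m]}\le P_{\max}$. It gives link $\ell$ the rate $\mu_\ell(S,P)$, which is divided into rates $\mu_\ell^c$ offered to the flows. Queued data are sent up to the offered rates, so the backlogs satisfy $Q_c^c=0$ and
\[
Q_n^c(t+1)\le\Big[Q_n^c(t)-\sum_m\mu^c_{[n,m]}(t)\Big]^++\sum_m\mu^c_{[m,n]}(t)+R_n^c(t).
\]

\subsection{Imperfect Battery Model}

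Each battery has capacity $E_{\max}$, conversion efficiency $\xi\in(0,1]$ and storage efficiency $\eta\in(0,1)$. It starts empty and obeys
\[
p_n(t)\le\xi\eta E_n(t),\qquad E_n(t+1)=\min\{E_{\max},\ \eta E_n(t)-p_n(t)/\xi+\xi e_n(t)\}.
\]
Put $x_n=\xi\eta E_n$, $B=\xi\eta E_{\max}$ and $a_n(t)=\min\{B,\xi^2\eta e_n(t-1)\}$. The constraints become
\begin{equation}\label{bat}
p_n(t)\le x_n(t)=\min\{B,\ \eta[x_n(t-1)-p_n(t-1)]+a_n(t)\}.
\end{equation}
With $a_{\max}=\min\{B,\xi^2\eta e_{\max}\}$, define
\[
\ve:=1-\eta,\qquad \rho:=\max\{1,\ a_{\max}/(\ve B)\}.
\]
Overflow is forbidden in \cite{Wang}, whereas here the excess is lost. If $\rho=1$, overflow is impossible and the two battery models coincide.

\subsection{Network Utility Maximization}

A policy is \emph{online} if its decisions in slot $t$ depend only on $S(s)$ and $a(s)$ for $s\le t$ and on private randomness. A \emph{clairvoyant} policy may use the entire realization. A policy is stable if $\E Q_n^c(t)/t\to0$ for all $n,c$.

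Let $U(r)=\sum_{n,c}U_n^c(r_n^c)$, where each $U_n^c$ is concave and nondecreasing, vanishes at $0$, and has slope at most $g_{\max}$. The utility of a policy is $\liminf_tU(\bar r(t))$, where $\bar r(t)=t^{-1}\sum_{s\le t}\E R(s)$. Let ${\cal R}$ be the set of limit points of $\bar r(t)$ under stable clairvoyant policies, and let $U^{opt}$ be the supremum of their utilities.

\section{Dynamic Resource Management Scheme}

\subsection{Properties of Rate-Power Function}

We assume the following for every channel state.

\begin{property}
The rate $\mu_\ell(S,P)\in[0,\mu_{\max}]$ is upper semicontinuous in $P$ and is zero when $P_\ell=0$.
\end{property}

\begin{property}[Back-off]
For $\theta\in[0,1]^N$, let $\theta\circ P$ be obtained by multiplying all powers of node $n$ by $\theta_n$. Then $\mu_{[n,m]}(S,\theta\circ P)\ge\theta_n\mu_{[n,m]}(S,P)$.
\end{property}

\emph{Example 1 (Interference Channels):} Let $\mu_\ell=\log(1+\mathrm{SINR}_\ell)$. Backing off multiplies the signal by $\theta_n$ and does not raise the interference. Property 2 follows from $\log(1+\theta s)\ge\theta\log(1+s)$. It also holds for conflict graphs with concave link rates.

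\emph{Example 2 (Orthogonal Channels):} We call the links \emph{orthogonal} if each $\mu_\ell(S,\cdot)$ is a continuous, concave and nondecreasing function of $P_\ell$ alone.

\subsection{The Proposed Algorithm}

\textbf{Initialization}: Choose a frame length $T$ and a weight $V>0$. Set $Q_{\max}=g_{\max}V+TR_{\max}$ and $\Theta=T(R_{\max}+d_{\max}\mu_{\max})$.

At the start of each frame, read the backlogs $Q$ and act as follows throughout the frame.
\begin{itemize}
\item \textbf{Data admission}: In every slot, admit an amount $R_n^c\in[0,R_{\max}]$ that maximizes $VU_n^c(R)-Q_n^cR$.
\item \textbf{Routing and scheduling}: Set $W_{[n,m]}=\max_c[Q_n^c-Q_m^c-\Theta]^+/Q_{\max}$. A link of positive weight serves one maximizing flow. The other links carry no data.
\item \textbf{Power allocation}: Run one of the frame policies below with the objective
\[
F(S,P)=\sum_nF_n(S,P),\qquad F_n(S,P)=\sum_mW_{[n,m]}\mu_{[n,m]}(S,P).
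\]
Any distribution it needs is replaced by the empirical distribution of the earlier slots (an arbitrary one in the first frame).
\end{itemize}

Frame policies ignore the energy left by earlier frames. We number the slots of a frame $1,\ldots,T$ and set all sequences to zero for $t\le0$. For $0<\beta\le\eta$, define
\[
Y^\beta_n(t)=\min\{B,\ \beta Y_n^\beta(t-1)+a_n(t)\},\qquad \hat a^\beta(t)=Y^\beta(t)-\beta Y^\beta(t-1).
\]
Thus $Y:=Y^\eta$ is the level of a battery that is never discharged, and $\hat a:=\hat a^\eta\le a$ is the energy it accepts.

A \emph{rule} is a random pair $(S,P)$ with $S\sim\pi$. For $z,b\in\mathbb{R}_+^N$, let
\begin{equation}\label{G}
G(z,b):=\max\big\{\E F(S,P):\ (S,P)\text{ a rule},\ p_n\le z_n,\ \E p_n\le b_n\ \ \forall n\big\},
\end{equation}
and write $G_k(z):=G(z,z/k)$. The maximum exists by Property 1.

\textbf{Allowance routine}: Its inputs are numbers $\beta,\lambda$ and vectors $z(t),b(t)$, determined by $a(1),\ldots,a(t)$, such that
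\begin{equation}\label{allow}
z(t)\le Y^\beta(t),\qquad\sum_{j\ge1}\beta^jb(t-j)\le\lambda Y^\beta(t).
\end{equation}
Start with $u(1)=\bar u(1)=\hat a^\beta(1)$. In slot $t$, find an optimal rule for $G(z(t),b(t))$, and let $\bar p(t)$ be its vector of mean node powers. Draw a request $\tilde P(t)$ from this rule conditionally on $S=S(t)$; the request is zero if $\pi(S(t))=0$. Transmit $P(t)=\theta(t)\circ\tilde P(t)$, where
\[
\theta_n(t)=\frac{u_n(t)}{(1+\lambda)\bar u_n(t)}\qquad(0/0:=0),
\]
and update
\[
u(t+1)=\beta[u(t)-p(t)]+\hat a^\beta(t+1),\qquad
\bar u(t+1)=\beta\Big[\bar u(t)-\frac{\bar p(t)}{1+\lambda}\Big]+\hat a^\beta(t+1).
\]

Let $K$ be the power of two with $1/2<\ve K\le1$, and let $M=2K$. We use two allowances:
\begin{itemize}
\item the \emph{power-law allowance}, with $\beta=\eta$, $\lambda=4$, $b=z/K$ and
\begin{equation}\label{pl}
z(t)=\sum_{j\ge0}\frac{\eta^j\,\hat a(t-j)}{(1+\ve j)^2};
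\end{equation}
\item the \emph{exponential allowance} with parameters $(\beta,\kappa)$, where $z=Y^{\beta^2}$, $b=\kappa z$ and $\lambda=2\kappa/(1-\beta)$.
\end{itemize}

\textbf{Policy A (arbitrary harvests)}: Let ${\cal K}$ be the set of powers of two in $(B/a_{\max},K]$, so that $|{\cal K}|\le\lceil\log_2\rho\rceil$. Choose one allowance at random for the frame. For each $k\in{\cal K}$, the exponential allowance $(1-1/k,1/k)$ has probability $1/(\log^*N+|{\cal K}|)$. The power-law allowance has the remaining probability.

\textbf{Policy B (i.i.d. harvests)}: Let $q_n=\E a_n/B$. Call $n$ \emph{fast} if $q_n>\ve/2$, and \emph{slow} otherwise. With probability $6/7$, use the exponential allowance $(\eta,1/M+\ve/4)$. Otherwise, draw all requests from an optimal rule for \eqref{G} with $(z_n,b_n)=(B,q_nB)$ at fast nodes and $(0,0)$ at slow nodes. In this second mode, scale the requests by $\theta_n=u_n/B$, where
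\[
u_n(t)=y+a_n(t)(1-y/B),\qquad y=\eta[u_n(t-1)-p_n(t-1)].
\]

\textbf{Policy C (orthogonal links)}: Each node acts alone. Let $f(S,p)$ be the largest value of $F_n$ with total power at most $p$. Set $w_T=0$ and
\[
v_t(x)=\E\max_{0\le p\le x}[f(S,p)+w_t(x-p)],\qquad
w_{t-1}(y)=\begin{cases}v_t(\eta y)&\text{(version C1)},\\ \E v_t(\min\{B,\eta y+a_n\})&\text{(version C2)}.\end{cases}
\]
In slot $t$, spend the maximizing $p$, with $x$ computed from \eqref{bat} and an empty start. Version C1 plans as if nothing more will be harvested.

\begin{remark}
Dualizing the $N$ mean constraints in \eqref{G} leaves, for each channel state, a weighted sum-rate problem with linear power prices and peak limits. This has the form of the per-slot problem of \cite{Wang}, and like that problem it may be NP-hard. No policy uses dynamic programming over the joint battery state. Scaling requests so that a fixed fraction is served on average is an idea from online rounding; see Alaei \cite{Alaei}. Age-dependent release profiles also appear in \cite{SO,AN1}, and the second mode of Policy B adapts the fixed-fraction policy of \cite{SO}.
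\end{remark}

\subsection{Feasibility Guarantee}

\begin{lemma}\label{deliver}
Both allowances satisfy \eqref{allow}. Under \eqref{allow}, the routine respects \eqref{bat} on every sample path. For every fixed harvest sequence, it achieves
\[
\E F(S(t),P(t))\ge G(z(t),b(t))/(1+\lambda).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

The second mode of Policy B is feasible because $p_n\le u_n\le x_n$ by induction. Policy C is feasible by construction. None of these feasibility statements requires the estimated distributions to be correct.

\subsection{Competitive Ratio}

In this subsection, $W\in[0,1]^{\cal L}$ is fixed and the policies use the true distributions. Let $\ALG$ be the sum of $F$ over the frame. Let $\OPT_T(W)$ be the largest such sum attainable from empty batteries for the realized harvests and channels. A frame policy is \emph{$C$-competitive} if
\begin{equation}\label{comp}
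\E\,\ALG\ge\E\,\OPT_T(W)/C-c_0,
\end{equation}
where $c_0$ does not depend on $T$, $W$, the harvests or the distributions.

\begin{lemma}\label{support}
For every $y\ge0$, there are $g_n\ge0$ with $\sum_ng_n=G_k(y)$ and $g_n=0$ whenever $y_n=0$, such that
\begin{equation}\label{xos}
G_k(y')\ge\sum_{n:y_n>0}g_n\min\{1,y_n'/y_n\}\qquad\forall y'\ge0.
\end{equation}
Hence $G_k$ is monotone and subadditive, and $G_k(cy)\le cG_k(y)$ for $c\ge1$.
\end{lemma}
\begin{IEEEproof}
Let $g_n=\E F_n$ under an optimal rule for $y$, and back off by $\theta_n=\min\{1,y'_n/y_n\}$. The consequences follow by using $y$, $y+y'$ and $cy$, respectively, as the base point.
\end{IEEEproof}

This is a divisible form of fractional subadditivity \cite{Feige}. It is the only property of $G_K$ used in the next lemma, which is the main step of the analysis.

\begin{lemma}\label{star}
There is an absolute constant $c_1$ such that, for every harvest sequence, the allowance \eqref{pl} satisfies
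\[
\sum_{t\le T}G_K(Y(t))\le(\log^*N+c_1)\sum_{t\le T}G_K(z(t)).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{proposition}\label{pA}
For every fixed harvest sequence, Policy A is $c_2(\log^*N+\log_2\rho)$-competitive, where $c_2$ is an absolute constant.
\end{proposition}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{proposition}\label{pB}
For i.i.d. harvests, Policy B is $28$-competitive.
\end{proposition}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\begin{proposition}\label{pC}
Let the links be orthogonal. If $\rho=1$, Policy C1 is $2$-competitive for every fixed harvest sequence. For i.i.d. harvests and any $\rho$, Policy C2 is $2$-competitive.
\end{proposition}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

\subsection{Main Theorem}

\begin{theorem}\label{main}
Consider the model of Section II with Properties 1 and 2 and stationary ergodic harvests. Choose the frame policy and $C$ from any row that applies:
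\begin{center}
\begin{tabular}{l|c|c}
Further assumptions&Policy&$C$\\\hline
none&A&$c_2(\log^*N+\log_2\rho)$\\
i.i.d. harvests&B&$28$\\
orthogonal links, $\rho=1$&C1&$2$\\
orthogonal links, i.i.d. harvests&C2&$2$
\end{tabular}
\end{center}
The proposed algorithm is online and feasible, and its backlogs are at most $Q_{\max}$ at frame boundaries. For every $\iota>0$, all sufficiently large $T$, and all $V$ sufficiently large given $T$,
\[
\liminf_{t\to\infty}U(\bar r(t))\ \ge\ \sup_{r\in{\cal R}}U(r/C)-\iota\ \ge\ U^{opt}/C-\iota .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

\begin{remark}
The algorithm is given no statistics, although the frame length needed for a given $\iota$ may depend on the harvest process. The factor $C$ does not depend on mixing times or on the channel law. It depends on $\eta$, $\xi$ and $E_{\max}$ only through $\rho$, and only in the first row.
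\end{remark}

\section{Worst-Case Networks}

In the following networks, each link carries its own single-hop flow, $R_{\max}\ge\mu_{\max}$, and $U$ is the total throughput. Properties 1 and 2 hold. Let $U^{on}$ be the supremum of the utilities of stable online policies, which may know all statistics and use unlimited computation.

\begin{theorem}\label{lower}
\begin{itemize}
\item[i)] For every $\eta\in(0,1)$ and all sufficiently large $N$, there is an $N$-node conflict-graph network with a static channel, $\rho=1$, and harvests forming a finite irreducible aperiodic Markov chain, for which $U^{opt}/U^{on}\ge(\log^*N)/16$.
\item[ii)] For every integer $m\ge2$, there is a single static link with a concave rate, stationary ergodic harvests and $\rho=1/\ve=2m^{2m}$, for which $U^{opt}/U^{on}\ge m/12=\Omega(\log\rho/\log\log\rho)$.
\item[iii)] For every $\eta\in(0,1)$ and $\iota>0$, there is a single fading link with a linear rate, constant harvests and $\rho=1$, for which $U^{opt}/U^{on}\ge1+\eta-\iota$.
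\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix G.
\end{IEEEproof}

\begin{remark}
By Theorem \ref{main} and part i), the worst-case factor is $\Theta(\log^*N)$ for each fixed $\eta$ and bounded $\rho$. Markov harvests are thus strictly harder than i.i.d. harvests in the multiplicative sense. Part iii) shows that no constant below $2$ is valid for all $\eta$ in the last two rows of Theorem \ref{main}.
\end{remark}

\section{Conclusions}

We compared online and clairvoyant control of EH networks with leaky batteries, under i.i.d. channels independent of the harvests and a back-off property of the rates. For bounded $\rho$, the worst-case factor between them is $\Theta(\log^*N)$, and a backpressure scheme with a power-law energy allowance attains this order without prior statistics. For i.i.d. harvests the factor lies between $2$ and $28$. Our constant $c_2$ is large and was not optimized. We have not determined the exact i.i.d. constant, closed the $\log\log\rho$ gap, or decided whether the $\log^*N$ lower bound also holds for Gaussian interference channels.

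\section*{Appendix}

\subsection{Proof of Lemma \ref{deliver}}

For the power-law allowance, $z(t)\le\sum_j\eta^j\hat a(t-j)=Y(t)$, and
\[
\frac1K\sum_{j\ge1}\eta^jz(t-j)\le\frac{Y(t)}{K}\sum_{i\ge0}(1+\ve i)^{-2}\le\frac{2Y(t)}{\ve K}\le4Y(t).
\]
For the exponential allowance, $z\le Y^\beta$ is clear. Fix a node and put $D(t)=(1-\beta)\sum_{j\ge1}\beta^jz(t-j)\le B$. Since $D(t)=\beta D(t-1)+\beta(1-\beta)z(t-1)$,
\[
D(t)+z(t)\le\min\{2B,\ \beta[D(t-1)+z(t-1)]+a(t)\}.
\]
By induction $D+z\le2Y^\beta$, which gives \eqref{allow}.

Now assume \eqref{allow}. Unrolling the recursion gives
\[
\bar u(t)=Y^\beta(t)-\frac1{1+\lambda}\sum_{j\ge1}\beta^j\bar p(t-j)\ge\frac{Y^\beta(t)}{1+\lambda}.
\]
Both $u_n$ and the requested power $\tilde p_n$ are at most $Y_n^\beta\le(1+\lambda)\bar u_n$. Hence, inductively, $0\le\theta_n\le1$ and $p_n=\theta_n\tilde p_n\le u_n$. Since $u_n\le B$, $\beta\le\eta$ and $\hat a^\beta\le a$, induction also gives $u\le x$. This proves feasibility.

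For fixed harvests, $(S(t),\tilde P(t))$ is independent of $u(t)$. By induction $\E u(t)=\bar u(t)$, and $\E\theta_n(t)=1/(1+\lambda)$ whenever $z_n(t)>0$. Property 2 now yields
\[
\E F(S(t),P(t))\ge\sum_n\E\theta_n(t)\,\E F_n(S(t),\tilde P(t))=\frac{G(z(t),b(t))}{1+\lambda}.
\]

\subsection{Proof of Lemma \ref{star}}

Write $G=G_K$ and $\Sigma=\sum_{t\le T}G(z(t))$. Let $Y^{[k,k')}(t)=\sum_{k\le j<k'}\eta^j\hat a(t-j)$ be the energy with age in $[k,k')$. From \eqref{pl} and $\eta^{-1}\ge\ee^{\ve}$,
\begin{equation}\label{shift}
z(t-d)\ge\frac{\ee^{\ve d}}{(1+\ve k')^2}\,Y^{[k,k')}(t)\qquad\text{for integers }0\le d\le k .
\end{equation}
Put $\zeta=(6N)^{-N}/16$, $h_1=8$ and $h_{j+1}=2^{h_j/2}$. Let $J$ be the first index with $h_J\ge432\zeta^{-4}$. Since $h_{j+1}/4\ge2^{h_j/4}$, we have $J\le\log^*N+O(1)$. Recall that $1<\ve M\le2$.

\emph{Step 1: Young energy.} By \eqref{shift}, $Y^{[0,8M)}(t)\le289z(t)$. Also $\ee^{h_j}\ge9\cdot2^{h_j}\ge(1+2h_{j+1})^2$, so $Y^{[h_jM,h_{j+1}M)}(t)\le z(t-h_jM)$. Let $X(t)=Y^{[h_JM,\infty)}(t)$ be the remaining, old energy. Lemma \ref{support} gives
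\[
\sum_{t\le T}G(Y(t))\le(288+J)\Sigma+\sum_{t\le T}G(X(t)).
\]
It remains to show that the last sum is at most $24\Sigma$.

\emph{Step 2: Level crossings.} We claim that, for every node $n$ and every $y>0$,
\begin{equation}\label{cross}
\#\{t\le T:X_n(t)\ge y>z_n(t)\}\le4\zeta\,\#\{t\le T:z_n(t)\ge y\}.
\end{equation}
Call the slots counted on the left bad, and those on the right good. If $t$ is bad, there is an $i\ge0$ such that $Y_n^{[k,2k)}(t)\ge2^{-i-1}y$ for $k=2^ih_JM$. Put $\alpha=\ve k\ge2^ih_J$. Then
\[
\ee^{\zeta\alpha}\ge(\zeta\alpha)^4/24\ge18\alpha^3\ge2^{i+1}(1+2\alpha)^2 .
\]
By \eqref{shift}, slot $t-d$ is good for every integer $d\in[\zeta k,k]$. The interval $[t-k,t]$ therefore contains at most $\zeta k+1\le2\zeta k$ bad slots and at least $k/2$ good ones. Take this interval for the latest bad slot, then for the latest bad slot preceding that interval, and so on. These intervals are disjoint and cover all bad slots, which proves \eqref{cross}.

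\emph{Step 3: Types.} For each $t\le T$ with $G(X(t))>0$, take the numbers $g_n(t)$ of Lemma \ref{support} at $X(t)$. Replace those below $G(X(t))/(2N)$ by zero, and round the others down to integer powers of two. Call the resulting vector $\gamma$ the type of $t$. Then $\sum_n\gamma_n\ge G(X(t))/4$, and the nonzero entries of $\gamma$ are within a factor $4N$ of each other.

Let ${\cal T}_\gamma$ be the set of slots of type $\gamma$. Below, $(\gamma,n)$ ranges over pairs with ${\cal T}_\gamma\neq\emptyset$ and $\gamma_n>0$. Let $y_{\gamma,n}>0$ be a median of $X_n(t)$ over ${\cal T}_\gamma$. At least half of these slots have $X_n(t)\le y_{\gamma,n}$. Averaging \eqref{xos} over ${\cal T}_\gamma$ therefore gives
\begin{equation}\label{med}
G(y')\ge\frac12\sum_n\gamma_n\one\{y'_n\ge y_{\gamma,n}\}\qquad\forall y'\ge0,\ \forall\gamma .
\end{equation}
At least half of the slots also have $X_n(t)\ge y_{\gamma,n}$. Using \eqref{cross},
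\begin{align*}
\frac18\sum_{t\le T}G(X(t))&\le\sum_{\gamma,n}\gamma_n\#\{t\in{\cal T}_\gamma:X_n(t)\ge y_{\gamma,n}\}\\
&\le\sum_{\gamma,n}\gamma_n\#\{t\in{\cal T}_\gamma:z_n(t)\ge y_{\gamma,n}\}
+4\zeta\sum_{t\le T}\sum_{\gamma,n}\gamma_n\one\{z_n(t)\ge y_{\gamma,n}\}.
\end{align*}
The first term is at most $2\Sigma$ by \eqref{med}.

In the second term, fix $t$. By \eqref{med}, every contributing pair has $\gamma_n\le2G(z(t))$. Given $n$ and the value $\gamma_n$, each other entry of $\gamma$ has at most $2\log_2(4N)+2\le6N$ possible values. So each power of two is the value of $\gamma_n$ for at most $(6N)^N$ pairs. The powers of two up to $2G(z(t))$ sum to at most $4G(z(t))$. The second term is thus at most $16\zeta(6N)^N\Sigma=\Sigma$. Hence $\sum_tG(X(t))\le24\Sigma$, as required.

\subsection{Proof of Proposition \ref{pA}}

Fix the harvests, and let $P^*(t)$ be an optimal clairvoyant schedule. Cut the frame into blocks of $K$ slots, and discard those not followed by $K$ further slots. This costs at most $2K|{\cal L}|\mu_{\max}$. Call a dyadic subinterval $I$ of a block \emph{heavy} for $n$ if $\sum_{t\in I}a_n(t)>B$. The length of a heavy interval belongs to ${\cal K}$.

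We use two facts about an interval $I=[t_0,t_1]$ of length $k$. Write $I^+=[t_1,t_1+k-1]$.

First, suppose that a set of pairs $(n,t)$ with $t\in I$ is determined by the harvests, and that node $n$ always spends at most $y_n$ in total on its pairs. Then these pairs contribute at most $kG_k(y)$ to $\E\,\OPT_T$. To see this, choose $t\in I$ uniformly, take $(S(t),P^*(t))$, and silence each $n$ for which $(n,t)$ is not in the set. This is a feasible rule for $G_k(y)$, and by Property 2 the remaining nodes lose nothing.

Second, the recursion for $Y^\beta$ gives
\begin{equation}\label{window}
Y_n^\beta(t)\ge\beta^{2(k-1)}\max\Big\{Y_n^\beta(t_0),\ \min\Big\{B,\sum_{s\in I}a_n(s)\Big\}\Big\}\qquad\forall t\in I^+ .
\end{equation}
Note that $(1-1/k)^{k-1}\ge1/\ee$ for $k\ge2$, and $\eta^{K-1}\ge1/\ee$. Each pair $(n,t)$ falls into one of two cases.

\begin{itemize}
\item[c1)] The block $I$ containing $t$ is not heavy for $n$. In this block, $n$ spends at most $Y_n(t_0)+\sum_{s\in I}a_n(s)$. By \eqref{window}, this is at most $2\ee^2Y_n(t')$ for every $t'\in I^+$. All such pairs in $I$ contribute at most $2\ee^2\sum_{t'\in I^+}G_K(Y(t'))$.

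\item[c2)] Otherwise, assign $(n,t)$ to the shortest interval $I\ni t$ that is heavy for $n$, and let $k=|I|$. Then $t$ lies in a half of $I$ that is not heavy for $n$, where $n$ spends at most $2B$. So $n$ spends at most $4B$ on its pairs assigned to $I$. Let $z^{(k)}=Y^{(1-1/k)^2}$. By \eqref{window}, $z_n^{(k)}\ge\ee^{-4}B$ on $I^+$. The pairs assigned to $I$ contribute at most $4\ee^4\sum_{t'\in I^+}G_k(z^{(k)}(t'))$.
\end{itemize}
For each length, the intervals $I^+$ are disjoint. Therefore
\[
\E\,\OPT_T\le2\ee^2\sum_{t\le T}G_K(Y(t))+4\ee^4\sum_{k\in{\cal K}}\sum_{t\le T}G_k(z^{(k)}(t))+2K|{\cal L}|\mu_{\max}.
\]
By Lemma \ref{deliver}, Policy A satisfies
\[
(\log^*N+|{\cal K}|)\,\E\,\ALG\ge\frac{\log^*N}5\sum_{t\le T}G_K(z(t))+\frac13\sum_{k\in{\cal K}}\sum_{t\le T}G_k(z^{(k)}(t)).
\]
Lemma \ref{star} and $|{\cal K}|\le\lceil\log_2\rho\rceil$ complete the proof.

\subsection{Proof of Proposition \ref{pB}}

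Write $\E\,\OPT_T=O_f+O_s$, the contributions of the fast and the slow nodes under an optimal schedule $P^*$. We show that, up to additive terms $O(|{\cal L}|\mu_{\max}/\ve)$, the second mode earns $O_f/4$ and the first earns $O_s/24$. The probabilities $1/7$ and $6/7$ then give the factor $28$.

\emph{Step 1: Fast nodes.} Let $G_f$ be the value of the rule used in the second mode. A uniformly random slot of $P^*$, with the slow nodes silenced, is a feasible rule for that problem. Thus $O_f\le TG_f$. For a fast node, independence gives
\[
\E\theta_n(t)\ge q_n+\eta(1-q_n)^2\,\E\theta_n(t-1).
\]
Hence $\E\theta_n(t)\ge(1-\eta^t)q_n/(\ve+2q_n)\ge(1-\eta^t)/4$. The current request is independent of $\theta(t)$, so this mode earns at least $(T-1/\ve)G_f/4$.

\emph{Step 2: Averaging the clairvoyant schedule.} Fix $t$ and the history $H=(H_k)_{0\le k<t}$, where $H_k=a(t-k)$. Choose $j$ uniformly in $\{0,\ldots,M-1\}$. Let $\Pi_H$ be the conditional law of $(S(t-j),\eta^jP^*(t-j))$ given $H$, using an independent channel state and zero power if $j\ge t$. This is a rule. Let $g_n(t,H)$ be the mean of $F_n$ under it. By Property 2,
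\begin{equation}\label{smooth}
\sum_{t\le T}\sum_{n\text{ slow}}\E g_n(t,H)\ge\frac{1-\eta^M}{\ve M}\,O_s-M|{\cal L}|\mu_{\max}.
\end{equation}
Fix a slow node and omit its index. Put
\[
y_k=\eta^k\hat a(t-k),\qquad d_k=\eta^k[a(t-k)-\hat a(t-k)]\one\{k<M\},
\]
so that $Y:=Y(t)=\sum_ky_k$, and let $D=\sum_kd_k$. Under $\Pi_H$, the power of the node is at most $Y$. Its mean is at most $(Y+D)/M$, because \eqref{bat} implies
\[
\sum_{j<M}\eta^jp^*(t-j)\le\eta^MY(t-M)+\sum_{k<M}\eta^ka(t-k)=Y+D .
\]
If $d_k>0$, then $Y(t-k)=B$ and so $Y\ge\eta^kB$. Hence
\begin{equation}\label{dk}
d_k\le YH_k/B\le Y .
\end{equation}

\emph{Step 3: Deleting half of the history.} If $t$ is odd, append an independent harvest vector $H_t$, with $y_t=d_t=0$. From each pair of ages $\{2i,2i+1\}$, keep one by an independent fair coin, common to all nodes. Let $\chi_k$ indicate that $k$ is kept, and let $A_i$ be the kept vector of pair $i$. The kept and the deleted vectors form two independent i.i.d. sequences.

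Let $Z$ be the final value of the recursion for $Y^{\eta^2}$ run on $\ldots,A_1,A_0$. The $A_i$ have the same law as the latest $\lceil t/2\rceil$ actual harvests. With $z=Y^{\eta^2}$ and $\kappa=1/M+\ve/4$, monotonicity gives $\E G(z(t),\kappa z(t))\ge\E G(Z,\kappa Z)$.

For a slow node with $Y>0$, define
\[
Y'=\sum_k\chi_ky_k,\qquad D'=\sum_k(1-\chi_k)d_k,\qquad\theta=\frac{Y'}{Y}\cdot\frac{Y+D'}{Y+D}\in[0,1].
\]
Set $\theta=0$ at all other nodes. The partial sums $Y_i'=\eta^{-2i}\sum_{k\ge2i}\chi_ky_k$ satisfy $Y_i'\le Y(t-2i)\le B$ and $Y_i'\le\eta^2Y'_{i+1}+A_i$. By induction, $Y'\le Z$.

Draw $(S,P)$ from $\Pi_H$, independently of the coins, and back off by $\theta$. Conditionally on the kept vectors, the result is a rule. Its peak power is at most $\theta Y\le Y'\le Z$. By \eqref{dk}, its mean power is at most
\[
\E\Big[\frac{Y'}{M}\Big(1+\frac{D'}{Y}\Big)\,\Big|\,A\Big]\le\frac ZM\Big(1+\frac{Mq}2\Big)\le\kappa Z ,
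\]
since at most $M/2$ ages below $M$ are deleted and $q\le\ve/2$. So it is feasible for $G(Z,\kappa Z)$.

To bound its value, condition on $H$ instead. We have $\E[Y'|H]=Y/2$, and $\E[\chi_k(1-\chi_l)]\ge1/4$ for $k\ne l$. By \eqref{dk},
\[
\E[Y'D'|H]\ge\frac14\Big(YD-\sum_ky_kd_k\Big)\ge\frac14(YD-Y^2).
\]
It follows that $\E[\theta|H]\ge1/4$. Hence $\E G(z(t),\kappa z(t))\ge\frac14\sum_{n\text{ slow}}\E g_n(t,H)$.

Finally, let $\tau=\ve M\in(1,2]$, so that $\lambda=2/\tau+1/2$. By Lemma \ref{deliver} and \eqref{smooth}, the first mode loses at most the factor
\[
\frac{4(1+\lambda)\tau}{1-\eta^M}\le\frac{6\tau+8}{1-\ee^{-\tau}}\le24 .
\]
The last inequality holds at $\tau=1$ and $\tau=2$, and in between by concavity of $1-\ee^{-\tau}$.

\subsection{Proof of Proposition \ref{pC}}

The frame problem separates over the nodes, so we fix one and write time as a subscript. The functions $f(S,\cdot)$, $v_t$ and $w_t$ are concave and nondecreasing. By concavity of $w_t$, the difference $v_t-w_t$ is nondecreasing. Let $y_t=x_t-p_t$, and mark clairvoyant quantities by a star.

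We split the clairvoyant reward into surplus and payment, as in posted-price prophet inequalities \cite{FGL}, with prices evaluated at the undischarged level $Y_t$. Since $p_t^*\le Y_t$,
\[
f(S_t,p_t^*)\le\max_{0\le p\le Y_t}[f(S_t,p)+w_t(Y_t-p)]-w_t(Y_t)+\Lambda_t,\qquad\Lambda_t:=w_t(Y_t)-w_t(Y_t-p_t^*).
\]
As $Y_t$ is independent of $S_t$, we get $\E\,\OPT_T\le\Phi+\E\sum_t\Lambda_t$, where $\Phi=\sum_t\E[v_t(Y_t)-w_t(Y_t)]$. It suffices to show $\E\sum_t\Lambda_t\le\Phi\le\E\,\ALG$.

\emph{Version C1.} Fix the harvests; there is no overflow. Shifting indices gives $\Phi=\sum_t[v_t(Y_t)-v_t(\eta Y_{t-1})]$. In the same way,
\[
\E\,\ALG=\sum_t\E[v_t(x_t)-w_t(y_t)]=\sum_t\E[v_t(\eta y_{t-1}+a_t)-v_t(\eta y_{t-1})]\ge\Phi,
\]
by concavity and $y_{t-1}\le Y_{t-1}$. Let $D_t=Y_t-y_t^*=\eta D_{t-1}+p_t^*$ and $\Psi_t=w_t(Y_t)-w_t(D_t)$. Concavity gives $\Lambda_t\le w_t(D_t)-w_t(\eta D_{t-1})$. Therefore
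\[
\Lambda_t+\Psi_t\le w_t(Y_t)-w_t(\eta D_{t-1})\le v_t(Y_t)-v_t(\eta D_{t-1})=v_t(Y_t)-v_t(\eta Y_{t-1})+\Psi_{t-1}.
\]
Since $\Psi_0=\Psi_T=0$, summation gives $\sum_t\Lambda_t\le\Phi$.

\emph{Version C2.} Here $\E\,\ALG=w_0(0)$. Also $\E v_t(Y_t)=\E w_{t-1}(Y_{t-1})$, so $\Phi=w_0(0)$.

The map from $w_t$ to $w_{t-1}$ preserves the pointwise order of right derivatives. Indeed, the maximization merges the slopes of $f$ and $w_t$ in decreasing order, and $w'_{t-1}(y)=\eta\E[v'_t(\eta y+a)\one\{\eta y+a<B\}]$. Since $w'_{T-1}\ge0=w'_T$, we obtain $w'_{t-1}\ge w_t'$ for all $t$.

Let $\tilde w_t=w_t-w_t(0)$. By concavity and $x_t^*\le\min\{Y_t,y^*_{t-1}+a_t\}$,
\[
\Lambda_t\le\tilde w_t(x_t^*)-\tilde w_t(y_t^*)\le\tilde w_t(a_t)+\tilde w_{t-1}(y^*_{t-1})-\tilde w_t(y_t^*).
\]
Moreover, $\E\tilde w_t(a_t)\le\E v_t(a_t)-v_t(0)=w_{t-1}(0)-w_t(0)$. Summation gives $\E\sum_t\Lambda_t\le w_0(0)$.

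\subsection{Proof of Theorem \ref{main}}

We use the drift-plus-penalty method \cite{Nee10}, with the backlog offset of \cite{LHua13}. Suppose $Q\le Q_{\max}$ at the start of a frame. A queue that receives relayed data starts below $Q_{\max}-\Theta$ and grows by at most $\Theta$. Any other queue grows only if it starts at or below $g_{\max}V$, and then by at most $TR_{\max}$. So the bound persists, and $W\in[0,1]^{\cal L}$.

The joint harvest and channel process is stationary and ergodic, because the channel is i.i.d. and independent of the harvests. Schedules can be concatenated, so $\OPT_T(W)$ is superadditive, and it is at most $T|{\cal L}|\mu_{\max}$. Kingman's theorem \cite{King} states that such a process, divided by $T$, converges in $L^1$ to a constant, here denoted $\Gamma(W)$. The functions $\OPT_T(\cdot)/T$ are uniformly Lipschitz on a compact set. Hence
\[
\alpha_T:=\E\sup_{W\in[0,1]^{\cal L}}|\OPT_T(W)/T-\Gamma(W)|\to0 .
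\]

Fix $r\in{\cal R}$. Along a subsequence, the mean rates actually carried by the corresponding clairvoyant policy converge to limits $\nu_\ell^c$. They satisfy $\sum_{\ell,c}W_\ell\nu_\ell^c\le\Gamma(W)$ for all $W$. By stability, they form a flow with source rates $r$. For the backlogs and weights of any frame, it follows that
\begin{equation}\label{flow}
\sum_{n,c}Q_n^cr_n^c=\sum_{[n,m],c}\nu^c_{[n,m]}(Q_n^c-Q_m^c)\le Q_{\max}\Gamma(W)+\Theta|{\cal L}|\mu_{\max}.
\end{equation}

Consider frame $i$. Condition on the past and, for Policies A and C1, also on the whole harvest process. Inequality \eqref{comp} holds if the remaining inputs of the frame are drawn from the estimated laws. For fixed $T$, the expected total variation distance between this input law and the true one tends to zero as $i\to\infty$, since the alphabets are finite. Both $\ALG$ and $\OPT_T$ are bounded, so
\begin{equation}\label{frame}
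\E\,\ALG_i\ge\frac TC\,\E\Gamma(W)-T\alpha_T-c_0-o(1).
\end{equation}
The supremum in $\alpha_T$ accounts for the dependence between $W$ and the harvests of the frame.

Let $L_i=\frac12\sum_{n,c}(Q_n^c)^2$ at the start of frame $i$. Squaring the queue recursion over one frame gives
\[
L_{i+1}-L_i\le N^2\Theta^2+T\sum_{n,c}Q_n^cR_n^c-Q_{\max}\ALG_i .
\]
The admission rule ensures $\sum Q_n^cR_n^c-VU(R)\le\sum Q_n^cr_n^c/C-VU(r/C)$. Combining this with \eqref{flow} and \eqref{frame},
\[
\E[L_{i+1}-L_i-VT\,U(R)]\le c_3T^2-VT\,U(r/C)+Q_{\max}(T\alpha_T+c_0+o(1)),
\]
where $c_3$ is independent of $T$, $V$ and $r$. Summing over frames and applying Jensen's inequality,
\[
\liminf_tU(\bar r(t))\ge U(r/C)-\frac{c_3T}V-\Big(g_{\max}+\frac{TR_{\max}}V\Big)\Big(\alpha_T+\frac{c_0}T\Big).
\]
Choose $T$ and then $V$ large. The second inequality of the theorem follows from $U(r/C)\ge U(r)/C$.

\subsection{Proof of Theorem \ref{lower}}

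We use the normalized units of \eqref{bat}. A clairvoyant policy can admit exactly the data it will send, and a stable policy cannot admit more than it sends in the long run. It therefore suffices to compare total link rates.

\emph{Part i).} Each transmitter will face offers that double or vanish, a classical obstruction to prophet inequalities for dependent rewards (cf.\ \cite{HK}). The difficulty is that the channel is static, so every offer can also be taken early, when it costs less. We nest $J$ time scales so that acting early helps on only one of them.

\emph{Parameters.} Fix $J\ge2$, and set
\[
\Delta_1=\lceil\ve^{-1}\ln(J/\ve)\rceil,\qquad m_j=\lceil J\ve^{-1}\eta^{-\Delta_j}\rceil,\qquad\Delta_{j+1}=2m_j\Delta_j\quad(1\le j\le J).
\]
Put $\Delta=\Delta_{J+1}$ and $T_0=2J\Delta$. Then $\eta^{\Delta_1}\le\ve/J$ and $\Delta\ge\ve^{-2}$. Take $a_{\max}=P_{\max}=1$ and $B=1/\ve$, so that $\rho=1$.

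\emph{Harvests.} Time consists of independent episodes with slots $1,\ldots,T_0$. With probability $1/2$, an episode is preceded by a slot $0$ without harvest. Each episode has independent fair bits $\omega_1,\ldots,\omega_{T_0}$. The transmitters are the tuples
\[
(j,s,h,u),\qquad1\le j\le J,\quad1\le s\le T_0,\quad h\in\{0,1\}^s,\quad u\in\{0,1\}^{m_j},
\]
and $j$ is called the class. In slot $s$, every transmitter $(j,s,h,u)$ with $h=(\omega_1,\ldots,\omega_s)$ receives one unit of energy, and no other node does. We call it \emph{charged} from then until the episode ends. The harvest vector identifies exactly $s$ and $\omega_1,\ldots,\omega_s$. It is thus a finite irreducible aperiodic Markov chain, which we start in equilibrium.

\emph{Links.} The receivers are the pairs $(t,\sigma)$ with $\Delta<t\le T_0$ and $\sigma\in\{0,1\}^{T_0}$. There is a link from $(j,s,h,u)$ to $(t,\sigma)$ if, for some $l\in\{1,\ldots,m_j\}$,
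\[
t=s+2l\Delta_j,\qquad h=(\sigma_1,\ldots,\sigma_s),\qquad u_r=\sigma_{s+(2r-1)\Delta_j}\quad(1\le r\le l).
\]
Its rate is zero if some link into another receiver has positive power. Otherwise its rate at power $P$ is
\[
\frac{2^{l-m_j}}{m_j}\min\{1,\ P\eta^{-(t-s)}\}.
\]
For each $(j,l)$, a receiver has $2^{m_j-l}$ incoming links. So each class can deliver a rate of at most $1$ to it.

\emph{Clairvoyant throughput.} In slot $t>\Delta$, use the receiver $(t,\omega)$. Each charged transmitter sends at most once, with power $\eta^{t-s}$, in the last slot $t$ in which it is linked to $(t,\omega)$. Given $(t,j,l)$, this slot is the last one for at least half of the linked transmitters, since a further link requires $u_{l+1}$ to match. An episode therefore yields at least $J(T_0-\Delta)/2\ge3JT_0/8$.

\emph{Online throughput.} In slot $\tau$ of an episode, at most one receiver $(t,\sigma)$ obtains a positive rate. An uncharged transmitter holds at most $\eta^\tau/\ve$. Over an episode, uncharged transmitters thus deliver at most
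\[
\sum_{\tau\ge0}J\min\{1,\eta^{\tau-\Delta}/\ve\}\le J\Delta+J/\ve^2\le T_0 .
\]
For a charged transmitter $n=(j,s,h,u)$, put $\phi_n(\tau)=p_n(\tau)\eta^{-(\tau-s)}$. It receives nothing more during the episode, so $\sum_{\tau=s}^{T_0}\phi_n(\tau)\le1/\ve$. If $\tau\ge t+\Delta_1$, the charged transmitters deliver at most $J\eta^{\tau-t}/\ve\le1$ in slot $\tau$.

Suppose instead that $\tau<t+\Delta_1$. Let $j$ be the smallest class with a charged transmitter linked to $(t,\sigma)$, if there is one. This class delivers at most $1$. Its charged transmitter has $s\ge t-\Delta_{j+1}$, so $\tau\ge t-\Delta_{j+1}$, and $\sigma$ agrees with $\omega$ up to slot $t-\Delta_{j+1}$. For every class $i>j$, it follows that
\begin{equation}\label{honest}
t-\Delta_i\le\tau<t+\Delta_i,\qquad\sigma_k=\omega_k\quad(k\le t-\Delta_i).
\end{equation}

For a charged transmitter $n=(i,s,h,u)$ and $s\le\tau\le T_0$, define
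\[
Z_n(\tau)=\prod_{1\le r\le m_i:\ s+(2r-1)\Delta_i\le\tau}2\cdot\one\{u_r=\omega_{s+(2r-1)\Delta_i}\}.
\]
This is a nonnegative martingale for the controller's information, and $Z_n(s)=1$. Suppose $n$ is linked to $(t,\sigma)$ with $t=s+2l\Delta_i$, and \eqref{honest} holds. Then the product has exactly $l$ factors, all equal to $2$. The rate delivered by $n$ is therefore at most
\[
\frac{2^{-m_i}}{m_i}\,\eta^{-\Delta_i}Z_n(\tau)\phi_n(\tau).
\]
Since $\phi_n$ is adapted, conditionally on the information at slot $s$ we have
\[
\E\sum_\tau Z_n(\tau)\phi_n(\tau)=\E\Big[Z_n(T_0)\sum_\tau\phi_n(\tau)\Big]\le1/\ve .
\]
For each $(i,s)$, exactly $2^{m_i}$ transmitters become charged. Their expected contribution of this kind is at most $\eta^{-\Delta_i}/(\ve m_i)\le1/J$. Summing over $(i,s)$ gives at most $T_0$.

An online policy thus earns at most $3T_0$ per episode in conditional expectation, and $U^{opt}/U^{on}\ge J/8$.

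\emph{Size.} The network has $N_J\le2^{4T_0}$ nodes. Since $J/\ve\le\eta^{-\Delta_j}$, we have $\Delta_{j+1}\le4\Delta_j\eta^{-2\Delta_j}\le2^{c\Delta_j}$, where $c$ depends only on $\eta$. Hence $\log^*N_J\le J+\log^*J+O_\eta(1)$. For large $N$, the choice $J=\lceil(\log^*N)/2\rceil$ gives $N_J\le N$. Adding isolated nodes proves part i).

\emph{Part ii).} Let $L=m^2$, $\ve=L^{-m}/2$, $B=a_{\max}=P_{\max}=1$ and
\[
\mu(P)=\sum_{j=1}^mm^{-j}\min\{1,L^jP\}.
\]
The battery is refilled at the epochs of a stationary renewal process and receives nothing in between. A cycle has length $L^i$ with probability $c\,m^{-i}$ for $1\le i\le m$, where $c$ is a normalizing constant. In such a cycle, the constant power $L^{-i}/2$ is feasible, because $\eta^{-k}\le2$ for $k\le L^m$. It earns at least $m^i/2$. The clairvoyant mean per cycle is thus at least $cm/2$.

Given the past and its private randomness, an online policy follows a fixed schedule of total energy at most $1$ until the next refill. Let $b_i$ be the energy scheduled in slots $(L^{i-1},L^i]$ of the cycle. In a cycle of length $L^i$, the terms $j<i$ of $\mu$ yield at most $\sum_{j<i}m^j\le2m^{i-1}$. The terms $j>i$ yield at most $L^i\sum_{j>i}m^{-j}\le2m^{i-1}$. The term $j=i$ yields at most $m^{i-2}+m^ib_i$. The online mean per cycle is therefore at most $c\sum_i(b_i+5/m)\le6c$, and the ratio is at least $m/12$.

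\emph{Part iii).} This adapts the standard example with a rare, valuable opportunity (cf.\ \cite{KSSW}). Let $a(t)=1$, $B=P_{\max}=1/\ve$ and $\mu=SP$. The gain $S$ is high, equal to $\ve/(\eta\nu)$, with probability $\nu$, and equals $1$ otherwise.

Let $\bar x$ and $\bar p$ be the expected time averages of $x(t)$ and $p(t)$. By \eqref{bat}, $\ve\bar x+\eta\bar p\le1+o(1)$. For an online policy, $x(t)$ is independent of $S(t)$. Its throughput is thus at most $\bar p+\ve\bar x/\eta\le1/\eta+o(1)$.

A clairvoyant policy can empty the battery in every slot, except for low slots with a high slot among the next $k$, in which it stays silent. Its throughput is at least
\[
(1-\nu)^{k+1}+(1-\nu)^k\,\frac\ve\eta\sum_{j=0}^k\eta^j .
\]
As $\nu\to0$ and then $k\to\infty$, this tends to $1+1/\eta$. Dividing by $1/\eta$ proves part iii).

\end{document}
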